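\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url}

\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\tr}[1]{\mathrm{tr}[#1]}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\newtheorem{definition}{Definition}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{assump}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}

\title{\LARGE \bf
Adaptive Geometric Tracking Controls on \SO\ that Attain the Known-Inertia Attitude Error Distribution\\ under White Noise Matched to the Damping}
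\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
This paper shows that constant-gain adaptation to an unknown inertia matrix need not cost any steady-state pointing accuracy. A rigid body is disturbed by a white-noise moment whose covariance is an unknown multiple of the damping gain. We construct a randomized adaptive controller on the special orthogonal group, without leakage, projection, or bounds on the inertia. For every initial state and every smooth command with bounded derivatives, the attitude error converges in total variation to the matrix Fisher distribution that is stationary when the inertia is known. No excitation is assumed. The asymptotic probability of a burst is exponentially small in the inverse noise intensity, and without noise the error vectors converge to zero almost surely. In contrast, the standard geometric adaptive law can burst with a size and a probability that do not vanish with the noise. A second controller, tuned to a known intensity, attains the same distribution exponentially fast. Its errors have bounded exponential moments for any constant noise covariance and any additional bounded causal disturbance.
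\end{abstract}

\section{Introduction}

Spacecraft and aerial vehicles must often follow large rotational maneuvers with a poorly known inertia matrix. Geometric adaptive controllers address this problem directly on the special orthogonal group $\SO$, and they drive the tracking error vectors to zero when there is no disturbance~\cite{Kod88,San09,Lee11}.

Disturbances change this picture. Unless the command is persistently exciting, the parameter estimate may drift while the tracking error is small, and then produce a large burst~\cite{And85,Tsa97}. The usual remedies are leakage, projection, dead zones, and excitation that dominates the disturbance~\cite{IoaSun96,NarAnn86}; see~\cite{KarKrs24} for a recent account. On $\SO$, Lee~\cite{Lee11} uses leakage, and notes that asymptotic tracking is thereby traded for boundedness.

For random disturbances, one may ask for more than boundedness, namely for the accuracy that would be obtained if the parameters were known. This self-tuning property is classical for linear systems with decreasing adaptation gains~\cite{GuoChe91}, and a recent result of this type treats unknown disturbance frequencies~\cite{LiWei26}. With a constant gain, however, the estimate fluctuates forever. One expects these fluctuations to enlarge the tracking error, and to do so more for faster commands.

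In this paper, we show that they can be made invisible in the distribution of the attitude. We assume exact state measurements, commands with bounded derivatives, and a white-noise moment whose covariance is proportional to the damping gain. This includes isotropic noise of unknown intensity. Our main result, Proposition~\ref{prop:AT}, states that the tracking and estimation errors converge from every initial state to one explicit distribution, which does not depend on the command. Its attitude marginal does not depend on the adaptation gains either, and it equals the stationary distribution for known inertia. The same controller makes the error vectors converge to zero when the noise is absent. Proposition~\ref{prop:RAC} gives a variant that converges exponentially for a known intensity, and that is robust to other covariances and to bounded disturbances. Proposition~\ref{prop:burst} shows that the unmodified adaptive law of~\cite{Lee11} can burst under arbitrarily weak noise of the same kind.

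The design makes the adaptation preserve phase volume as well as the Lyapunov function. This idea comes from the thermostats of molecular dynamics, and the closest earlier work is on adaptive Langevin dynamics~\cite{JonLei11,LeiSacSto19}. There, a friction coefficient adapts to an unknown noise level in an autonomous system with known masses. Here the mass matrix itself is unknown, and the system is driven by an arbitrary command. Gibbs distributions for parameter estimates also appear in~\cite{Pat26}, where noise is added to the update law and the estimate diffuses along unexcited directions. We further borrow velocity-independent regressors from robot control~\cite{SadHor90,BerOrtNij93}, a skew-symmetry of the tracking error dynamics used in~\cite{MaySanTee11}, and momentum resampling from hybrid Monte Carlo~\cite{Dua87}. We know of no earlier adaptive tracking controller for a rigid body whose limiting error distribution has been determined.

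Section~\ref{sec:AD} describes the model. The controllers are developed in Section~\ref{sec:GTC}, and the bursting example is given in Section~\ref{sec:Ex}.

\section{Attitude Dynamics of a Rigid Body}\label{sec:AD}

Let $R\in\SO$ be the attitude of a fully actuated rigid body, and let $\Omega\in\Re^3$ be its angular velocity in the body frame. They evolve according to
\begin{gather}
J\,d\Omega = (-\Omega\times J\Omega+u+\Delta)\,dt + B\,dW,\label{eqn:Wdot}\\
\dot R = R\hat\Omega,
\end{gather}
where $\hat xy=x\times y$. The inertia matrix $J=J^T>0$ is unknown, and $u$ is the control moment. The process $W$ is a standard Brownian motion in $\Re^3$ for a filtration $(\mathcal F_t)$, and $B\in\Re^{3\times3}$ is constant. The unstructured disturbance $\Delta$ is progressively measurable with $\|\Delta\|\leq\delta$. In particular, it may depend on the past motion.

The command is a deterministic curve with $\dot R_d=R_d\hat\Omega_d$.

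\begin{assump}\label{assump:C}
For some $M$, the function $\Omega_d$ and its first three derivatives are bounded by $M$, and the third derivative is $M$-Lipschitz. The set of such $\Omega_d$ is denoted by $\CM$.
\end{assump}

The set $\CM$ is invariant under forward time shifts, and its restriction to a bounded interval is compact in $C^1$. The controllers use neither $M$ nor $\delta$.

We write $\|\cdot\|_F$ for the Frobenius norm, and $\TV{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. For a vector-valued function $F$ on $\SO$, the matrix $\D F$ is defined by $\D F\,\chi=\frac{d}{ds}F(Q\exp(s\hat\chi))|_{s=0}$. For a scalar function $g$, this derivative is written as $\nabla g\cdot\chi$. The letter $C$ denotes constants that may change between lines.

\section{Geometric Tracking Control on $\SO$}\label{sec:GTC}

\subsection{Attitude Error Dynamics}

Let $Q=R_d^TR$, and let $G$ be diagonal with distinct positive entries. As in~\cite{Lee11}, define
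\begin{gather*}
\Psi=\tfrac12\tr{G(I-Q)},\quad \hat e_R=\tfrac12(GQ-Q^TG),\\
e_\Omega=\Omega-Q^T\Omega_d .
\end{gather*}
Then $\dot Q=Q\hat e_\Omega$ and $\nabla\Psi=e_R$. The function $\Psi\geq0$ has four critical points, and its only zero is the nondegenerate minimum $Q=I$ \cite[Props.~1,~2]{Lee11}.

Let $\xi_0,\xi_1,\ldots$ be uniformly distributed in the unit ball of $\Re^3$, where $\xi_n$ is $\mathcal F_n$-measurable and independent of the strict past $\mathcal F_{n-}$. Put
\begin{align*}
\xi(t)=\xi_n\sin\pi(t-n),\qquad n\leq t<n+1 .
\end{align*}
Probabilities and expectations include this randomization.

Choose any gains $k_R,k_J,\gamma>0$ and $K=K^T>0$, and let $\kappa$ be the least eigenvalue of $K$. The controller has a scalar state $z$ and a symmetric inertia estimate $\bar J$. Define
\begin{align}
\dot z&=-\gamma k_Rf,\qquad f=\xi\cdot Qe_R,\label{eqn:z}\\
w&=Q^T(\Omega_d+z\xi),\qquad e_A=\Omega-w,\\
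a&=Q^T(\dot\Omega_d+\dot z\xi+z\dot\xi+z\,\Omega_d\times\xi).
\end{align}
The control input and the update law are
\begin{align}
u&=-k_Re_R-Ke_A+\bar Ja+w\times\bar Jw,\label{eqn:u}\\
\dot{\bar J}&=\frac{k_J}{2}(-ae_A^T-e_Aa^T+ww^T\hat e_A-\hat e_Aww^T).\label{eqn:Jdot}
\end{align}
The input is smooth in the state, and it may jump at integer times. Both $w$ and $a$ are functions of $(Q,z,t)$ only, and $e_\Omega=e_A+zQ^T\xi$.

Let $\tilde J=J-\bar J$. The error state $x=(Q,e_A,z,\tilde J)$ lies in the connected manifold $\X\simeq\SO\times\Re^{10}$. Its volume $dx$ is the product of Haar and Lebesgue measures. Define
\begin{gather}
Y(P)=Pa+w\times Pw,\quad S=(J\Omega)^\wedge-\hat wJ-J\hat w,\nonumber\\
\V=\frac12e_A\cdot Je_A+k_R\Psi+\frac{z^2}{2\gamma}+\frac{\|\tilde J\|_F^2}{2k_J}.\label{eqn:V}
\end{gather}
Note that $S$ is skew-symmetric.

\begin{prop}\label{prop:ED}
For any $\Omega_d\in C^1$, the errors satisfy \refeqn{z} and
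\begin{align}
\dot Q&=Q\hat e_A+z\hat\xi Q,\label{eqn:Q}\\
J\,de_A&=(Se_A-k_Re_R-Ke_A-Y(\tilde J)+\Delta)\,dt\nonumber\\
&\quad+B\,dW,\label{eqn:eA}\\
\tr{P\dot{\tilde J}}&=k_J\,e_A\cdot Y(P)\quad\text{for all }P=P^T,\label{eqn:Jt}\\
d\V&=(-e_A\cdot Ke_A+e_A\cdot\Delta+\tfrac12\tr{J^{-1}BB^T})\,dt\nonumber\\
&\quad+e_A\cdot B\,dW.\label{eqn:dV}
\end{align}
For each continuous path $W$ and bounded $\Delta$, solutions do not escape in finite time, forward or backward. If $\Delta=0$, the map $x(0)\mapsto x(t)$ is a diffeomorphism of $\X$ with Jacobian determinant $\exp(-t\,\tr{J^{-1}K})$.
\end{prop}

\begin{proof}
Equation \refeqn{Q} follows from $\dot Q=Q\hat e_\Omega$. Differentiating $w$ gives $\dot w=w\times e_A+a$. Also,
\begin{align*}
\Omega\times J\Omega=e_A\times J\Omega+w\times Je_A+w\times Jw .
\end{align*}
Substituting these and \refeqn{u} into \refeqn{Wdot} gives \refeqn{eA}. Equation \refeqn{Jt} follows from \refeqn{Jdot} and the scalar triple product. By \refeqn{z} and \refeqn{Q}, the derivative of $k_R\Psi+z^2/2\gamma$ is $k_Re_R\cdot e_A$. It\^o's formula now gives \refeqn{dV}.

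Put $b=J^{-1}BW$ and $v=e_A-b$. Then $(Q,v,z,\tilde J)$ solves an ordinary differential equation. Since $f$ is bounded, so are $z,w,a$ on bounded intervals. The derivative of $\V^\circ=\V(Q,v,z,\tilde J)$ is
\begin{align*}
v\cdot(Sb-K(v+b)+\Delta)+b\cdot(k_Re_R+Y(\tilde J)).
\end{align*}
Its absolute value is at most $C(1+\V^\circ)$, which excludes escape.

It remains to find the divergence of the drift. Left- and right-invariant fields preserve Haar measure, so \refeqn{Q} contributes zero. The rate $\dot z$ does not depend on $z$, and $\dot{\tilde J}$ does not depend on $\tilde J$. The derivative of $J^{-1}Se_A$ with respect to $e_A$ is $J^{-1}S-J^{-1}\hat e_AJ$, and both terms have zero trace. Thus the divergence is $-\tr{J^{-1}K}$, and Liouville's formula applies.
\end{proof}

\subsection{Distribution of the Errors}

\begin{assump}\label{assump:N}
We have $\Delta=0$ and $BB^T=2\theta K$ for some $\theta\geq0$, which need not be known.
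\end{assump}

If a nonsingular noise covariance is known up to scale, this is achieved by the choice of $K$. For $\theta>0$, define the probability measure
\begin{align}
\mu_\theta(dx)=Z(\theta)^{-1}\exp(-\V(x)/\theta)\,dx.\label{eqn:mu}
\end{align}

\begin{prop}\label{prop:inv}
Let Assumption~\ref{assump:N} hold with $\theta>0$. For any $\Omega_d\in C^1$ and any fixed sequence $(\xi_n)$, if $x(0)$ has law $\mu_\theta$ and is independent of $W$, then $x(t)$ has law $\mu_\theta$ for all $t$.
\end{prop}

\begin{proof}
Fix $t$ and $y\in\X$. Take the pathwise solution with $x(t)=y$, and put $\check x(s)=x(t-s)$. It solves the equation with reversed drift, driven by the Brownian motion $\check W(s)=W(t-s)-W(t)$. As in \refeqn{dV},
\begin{align*}
\V(\check x(t))-\V(y)&=\int_0^t\check e_A\cdot K\check e_A\,ds+\theta t\,\tr{J^{-1}K}-\theta N_t,
\end{align*}
where $N_t=-\theta^{-1}\int_0^t\check e_A\cdot B\,d\check W$. The quadratic variation of $N$ is $\langle N\rangle_t=2\theta^{-1}\int_0^t\check e_A\cdot K\check e_A\,ds$. By Proposition~\ref{prop:ED} and a change of variables, the density of $x(t)$ at $y$ is
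\begin{align*}
\frac{\E\, e^{-\V(\check x(t))/\theta+t\,\tr{J^{-1}K}}}{Z(\theta)}
=\frac{e^{-\V(y)/\theta}}{Z(\theta)}\,\E\, e^{N_t-\langle N\rangle_t/2}.
\end{align*}
The last expectation is at most one. Hence $\Law(x(t))\leq\mu_\theta$, and equality holds since both are probability measures.
\end{proof}

The noise enters only three of the thirteen coordinates. We next show that it reaches all of them, even for a constant command. For $\Delta=0$, let $\Pk_{\sigma,B}(x,\cdot)$ be the law of $x(1)$ given $x(0)=x$, where $\sigma$ is the restriction of $\Omega_d\in\CM$ to $[0,1]$. The proof uses the roughness of Brownian paths, in the spirit of~\cite{Nor86}, and the finite-dimensional slicing method of~\cite{Dav98}.

\begin{prop}\label{prop:reg}
For invertible $B$, the measure $\Pk_{\sigma,B}(x,\cdot)$ has a density with respect to $dx$, and it is continuous in total variation as a function of $(x,\sigma,B)$.
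\end{prop}

\begin{proof}
Fix $x,\sigma,B$ and $\xi_0\neq0$. Steps 1--3 show that, for almost every $W$, the derivative of $x(1)$ along the Cameron--Martin space $\mathcal H=\{h\,|\,h(0)=0,\ \dot h\in L^2\}$ is onto.

\textit{Step 1: roughness.} Almost surely, the dyadic quadratic variation measures of $W$ converge weakly to $I\,dt$. Fix such a path. The difference $e_A-J^{-1}BW$ is Lipschitz. So, for every Lipschitz $l:[0,1]\to\Re^3$, the quadratic variation of $l\cdot e_A$ is $\int_0^1\|B^TJ^{-1}l\|^2dt$. Therefore
\begin{align}
l\text{ and }l\cdot e_A\text{ Lipschitz}\quad\Longrightarrow\quad l\equiv0.\label{eqn:rough}
\end{align}
Let $\mathcal G$ be the set of functions $g(Q,z,t)$ that are polynomial in $(Q,z)$, with coefficients whose time derivatives are Lipschitz. Along the solution, $\dot g-\nabla g\cdot e_A$ is Lipschitz. If $g$ vanishes along the solution, then so does $\nabla g$, by \refeqn{rough}. The components of $\nabla g$ are again in $\mathcal G$, so all derivatives of $g$ in $Q$ vanish along the solution. By analyticity, for $g\in\mathcal G$,
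\begin{align}
g(Q(t),z(t),t)\equiv0\ \Longrightarrow\ g(\,\cdot\,,z(t),t)\equiv0\text{ for all }t.\label{eqn:spread}
\end{align}
We also note that $f=-\frac12\tr{G\hat\xi Q}$ is not constant in $Q$ for $0<t<1$. Indeed, it has zero mean over $\SO$, rotations span $\Re^{3\times3}$, and $G\hat\xi\neq0$.

\textit{Step 2: variations.} Denote the variations of $(Q,e_A,z,\tilde J)$ by $(Q\hat\chi,e',z',\tilde J')$. They vanish at $t=0$, and
\begin{align}
\dot\chi=e'-e_A\times\chi+z'Q^T\xi,\quad \dot z'=-\gamma k_R\nabla f\cdot\chi.\label{eqn:var}
\end{align}
As $B$ is invertible, every smooth $e'$ with $e'(0)=0$ is produced by an element of $\mathcal H$, found from the linearization of \refeqn{eA}. Suppose that $(p_e,p_Q,p_z,P)$, with $P$ symmetric, satisfies
\begin{align}
p_e\cdot e'(1)+p_Q\cdot\chi(1)+p_zz'(1)+\frac{\tr{P\tilde J'(1)}}{k_J}=0\label{eqn:ann}
\end{align}
for all these variations. We must show that it is zero.

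The last three terms are bounded by $C\|e'\|_{L^1}$. Hence $p_e=0$, and \refeqn{ann} extends to every continuous $e'$. By \refeqn{var}, we may then prescribe any $\chi\in C^1$ with $\chi(0)=0$.

Let $F(Q,z,t)=Y(P)$. By \refeqn{Jt}, the last term of \refeqn{ann} equals
\begin{align*}
\int_0^1\big(e'\cdot F+e_A\cdot(\D F\,\chi+z'\partial_zF)\big)\,dt .
\end{align*}
Along the solution, $\dot F=\D F\,e_A+\rho$, where $\rho$ is Lipschitz. Define
\begin{align*}
\Gamma&=\hat F+(\D F)^T-\D F,\\
\lambda(t)&=p_z+\int_t^1(e_A\cdot\partial_zF-F\cdot Q^T\xi)\,ds .
\end{align*}
Eliminating $e'$ by \refeqn{var} and integrating by parts turns \refeqn{ann} into
\begin{align*}
0&=(p_Q+F|_{t=1})\cdot\chi(1)\\
&\quad+\int_0^1\chi\cdot(\Gamma e_A-\rho-\gamma k_R\lambda\nabla f)\,dt .
\end{align*}
Since $\chi$ is arbitrary,
\begin{align}
p_Q=-F|_{t=1},\qquad \Gamma e_A=\rho+\gamma k_R\lambda\nabla f.\label{eqn:adj}
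\end{align}
Thus $\Gamma e_A$ is Lipschitz. By \refeqn{rough}, $\Gamma$ vanishes along the solution. By \refeqn{spread}, $\Gamma(\,\cdot\,,z(t),t)\equiv0$ for each $t$.

\textit{Step 3: a closed one-form.} Freeze $t\in(0,1)$ and $z=z(t)$, and define a one-form on $\SO$ by $\alpha(Q\hat\chi)=F\cdot\chi$. Its exterior derivative is
\begin{align*}
d\alpha(Q\hat\chi_1,Q\hat\chi_2)=-\chi_2\cdot\Gamma\chi_1=0.
\end{align*}
The fundamental group of $\SO$ is finite, so the integral of $\alpha$ over every loop is zero.

Let $\bar\xi=\xi_0/\|\xi_0\|$, and take the loop $Q(s)=\exp(s\bar\xi^{\wedge})Q_0$ for $0\leq s\leq2\pi$. Its body velocity $m=Q(s)^T\bar\xi$ is constant. On this loop,
\begin{align*}
m\cdot(w\times Pw)=-\frac12\frac{d}{ds}(w\cdot Pw),\qquad f=\|\xi\|\frac{d\Psi}{ds},
\end{align*}
and $Q^T\xi$ is constant. So the terms $w\times Pw$ and $\dot zPQ^T\xi$ of $F$ integrate to zero. For a fixed vector $y$, the mean of $Q(s)^Ty$ is $(\bar\xi\cdot y)m$. Therefore
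\begin{align*}
0=\oint\alpha=2\pi\,\big(\bar\xi\cdot(\dot\Omega_d+z\dot\xi)\big)\,(m\cdot Pm),
\end{align*}
where $m$ is an arbitrary unit vector, since $Q_0$ is arbitrary.

If $P\neq0$, then $\bar\xi\cdot(\dot\Omega_d+z\dot\xi)$ vanishes along the solution. So does its derivative,
\begin{align*}
\bar\xi\cdot(\ddot\Omega_d+z\ddot\xi)-\gamma k_R(\bar\xi\cdot\dot\xi)f,
\end{align*}
which belongs to $\mathcal G$ by Assumption~\ref{assump:C}. By \refeqn{spread}, $f$ is constant in $Q$ at $t=1/4$, a contradiction. Hence $P=0$. Now \refeqn{adj} gives $p_Q=0$, and $p_z\nabla f=0$ along the solution. Applying \refeqn{spread} once more gives $p_z=0$.

\textit{Step 4: densities.} Let $(h_j)$ be an orthonormal basis of $\mathcal H$. Let $E_N$ be the event that the derivatives along $h_1,\ldots,h_N$ span the tangent space. We have shown that $\Prob(E_N)\to1$. Write $W=\sum_{j\leq N}y_jh_j+W^N$, where $y\in\Re^N$ is standard Gaussian and independent of $W^N$. Given $(\xi_0,W^N)$, we have $x(1)=\Phi(y)$ for a $C^1$ map $\Phi$. If $(x_k,\sigma_k,B_k)\to(x,\sigma,B)$, the corresponding maps satisfy $\Phi_k\to\Phi$ locally in $C^1$.

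Let $\nu$ be the Gaussian measure restricted to the open set where $\Phi$ is a submersion. Near a point of this set, appending $N-13$ coordinates makes $\Phi$, and $\Phi_k$ for large $k$, diffeomorphisms. For a continuous density with compact support in such a neighborhood, the change of variables formula gives image densities that converge in $L^1$. A partition of unity then shows that $\Phi_*\nu$ has a density, and that $(\Phi_k)_*\nu\to\Phi_*\nu$ in total variation. Averaging over $(\xi_0,W^N)$ proves both claims up to a mass $1-\Prob(E_N)$. Let $N\to\infty$.
\end{proof}

The following fact about Markov kernels converts these properties into convergence that is uniform over commands.

\begin{prop}\label{prop:mix}
Let $\Pk_\sigma$ be Markov kernels on $\X$, indexed by a compact metric space. Suppose that they preserve $\mu_\theta$, have densities, and are continuous in total variation in $(x,\sigma)$. Then
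\begin{align*}
\TV{\Pk_{\sigma_1}\cdots\Pk_{\sigma_n}(x,\cdot)-\mu_\theta}\to0
\end{align*}
uniformly over all sequences $(\sigma_j)$ and over $x$ in compact sets.
\end{prop}

\begin{proof}
Let $\|\cdot\|_2$ be the norm of $L^2(\mu_\theta)$, and let $\mathcal B$ be the set of functions $h$ with $|h|\leq1$ and zero mean. Each kernel maps $\mathcal B$ into itself, and
\begin{align}
\|h\|_2^2-\|\Pk_\sigma h\|_2^2=\int v\,d\mu_\theta,\label{eqn:drop}
\end{align}
where $v(x)$ is the variance of $h$ under $\Pk_\sigma(x,\cdot)$. We claim that, for each $\epsilon>0$, this quantity has a positive lower bound over all $\sigma$ and all $h\in\mathcal B$ with $\|h\|_2\geq\epsilon$.

Otherwise, take $h_k,\sigma_k$ for which it tends to zero. The functions $g_k=\Pk_{\sigma_k}h_k$ are equicontinuous. Along a subsequence, $g_k\to g$ locally uniformly and $v_k\to0$ almost everywhere. The limit $g$ is continuous, has zero mean, and satisfies $\|g\|_2\geq\epsilon$. Every point has a neighborhood on which $\TV{\Pk_\sigma(x,\cdot)-\Pk_\sigma(y,\cdot)}\leq\frac12$ for all $\sigma$. Integrating over the common part of these two measures gives
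\begin{align*}
\tfrac12|g_k(x)-g_k(y)|^2\leq2v_k(x)+2v_k(y).
\end{align*}
So $g$ is locally constant. As $\X$ is connected, $g=0$, a contradiction.

By the claim and \refeqn{drop}, $h^*=\Pk_{\sigma_2}\cdots\Pk_{\sigma_n}h$ satisfies $\|h^*\|_2<\epsilon$ once $n$ exceeds a number depending only on $\epsilon$. Let $p$ be the density of $\Pk_{\sigma_1}(x,\cdot)$ with respect to $\mu_\theta$. For any $L>0$,
\begin{align*}
|\Pk_{\sigma_1}h^*(x)|\leq L\epsilon+\int_{\{p>L\}}p\,d\mu_\theta .
\end{align*}
For $x$ in a compact set, these densities form a compact subset of $L^1(\mu_\theta)$, so the last term is uniformly small for large $L$. Taking $h=1_A-\mu_\theta(A)$ completes the proof.
\end{proof}

\subsection{Adaptive Attitude Tracking}

We first describe the benchmark. With the exact inertia matrix, the tracking controller of~\cite{Lee11} with damping gain $K$ yields
\begin{align*}
\dot Q=Q\hat e_\Omega,\quad J\,de_\Omega=(-k_Re_R-Ke_\Omega)\,dt+B\,dW.
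\end{align*}
Under Assumption~\ref{assump:N} with $\theta>0$, the proof of Proposition~\ref{prop:inv} shows that this system has a stationary law in which $e_\Omega\sim\mathcal N(0,\theta J^{-1})$, and $Q$ is independent with density proportional to
\begin{align}
\exp\Big(\frac{k_R}{2\theta}\tr{GQ}\Big).\label{eqn:MF}
\end{align}
This is a matrix Fisher distribution~\cite{Lee17}. The adaptive controller attains it without knowing $J$ or $\theta$.

\begin{prop}\label{prop:AT}
Suppose that Assumptions~\ref{assump:C} and~\ref{assump:N} hold. For any inertia matrix, any gains, and any initial state, the controller \refeqn{z}--\refeqn{Jdot} has the following properties.
\begin{itemize}
\item[(i)] If $\theta>0$, then $\TV{\Law(x(t))-\mu_\theta}\to0$, uniformly over $\CM$ and over compact sets of initial states. In particular, the law of $Q(t)$ converges to \refeqn{MF}.
\item[(ii)] If $\theta>0$, then for every $r>0$,
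\begin{align}
\limsup_{t\to\infty}\Prob\Big\{\sup_{[t,t+1]}\V\geq r\Big\}\leq Ce^{-r/(2\theta)},\label{eqn:tail}
\end{align}
where $C$ depends only on $J$, $G$ and the gains. Also, $\limsup_{t\to\infty}\V(t)/\log t\leq\theta$ almost surely.
\item[(iii)] If $\theta>0$, then $\frac1t\int_0^t\bar J\,ds\to J$ in probability.
\item[(iv)] If $\theta=0$, the zero error state is stable, all errors are bounded, and $e_R,e_\Omega\to0$ almost surely.
\end{itemize}
\end{prop}

\begin{proof}
(i) At integer times, this follows from Propositions~\ref{prop:inv}--\ref{prop:mix}. The transition from time $\lfloor t\rfloor$ to time $t$ preserves $\mu_\theta$, so it cannot increase the distance.

(ii) Let $0<\beta<1$. By \refeqn{dV}, the drift of $e^{\beta\V/\theta}$ is
\begin{align*}
\Big(\beta\,\tr{J^{-1}K}-\frac{\beta(1-\beta)}{\theta}e_A\cdot Ke_A\Big)e^{\beta\V/\theta}.
\end{align*}
So $\exp(\beta\V/\theta-t\,\tr{J^{-1}K})$ is a nonnegative supermartingale. If $x(0)\sim\mu_\theta$, the maximal inequality and Proposition~\ref{prop:inv} give, for all $t$,
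\begin{align}
\Prob\Big\{\sup_{[t,t+1]}\V\geq r\Big\}\leq e^{\tr{J^{-1}K}}\frac{Z(\frac{\theta}{1-\beta})}{Z(\theta)}e^{-\beta r/\theta}.\label{eqn:max}
\end{align}
Since the minimum of $\Psi$ is nondegenerate, $Z(\theta)$ lies between positive multiples of $\theta^5\min\{1,\theta^{3/2}\}$. The ratio in \refeqn{max} is thus bounded uniformly in $\theta$. Taking $\beta=\frac12$ and using (i) at time $\lfloor t\rfloor$ gives \refeqn{tail}.

Next take $t=n$ and $r=\theta\beta^{-2}\log n$. The Borel--Cantelli lemma, followed by $\beta\to1$, gives the almost sure bound when $x(0)\sim\mu_\theta$. For a fixed initial state, $x(1)$ has a density. The law of the path after time one is therefore absolutely continuous with respect to its law for $x(0)\sim\mu_\theta$, and the bound carries over.

(iii) Let $x(0)\sim\mu_\theta$, and let $h$ be bounded with zero mean. Conditioning on $\mathcal F_{\lceil s\rceil-}$ and applying (i) to the shifted command shows that $\E[h(x(s))h(x(t))]\to0$ uniformly as $t-s\to\infty$. Hence the time average of $h$ tends to zero in mean square. Since every $x(t)$ has law $\mu_\theta$, truncation extends this to convergence in $L^1$ for integrable $h$ with zero mean, such as the entries of $\tilde J$. Absolute continuity transfers convergence in probability to every initial state.

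(iv) Here $\dot\V\leq-\kappa\|e_A\|^2$. This gives stability and boundedness, and $e_A\to0$ by Barbalat's lemma. For an initial state $x$ and a command $\sigma$ on $[0,2]$, let $D(x,\sigma)=\E\int_0^2\|e_A\|^2dt$. This function is continuous. If $\sigma_n$ is the command shifted by $n$, then
\begin{align*}
\E\sum_nD(x(n),\sigma_n)\leq2\V(0)/\kappa .
\end{align*}
So, almost surely, $D=0$ at every limit point of $(x(n),\sigma_n)$.

Start the system at such a limit point. By continuity, $e_A\equiv0$ on $[0,2]$ for all $\xi_0,\xi_1$ in the unit ball. Then $\tilde J$ is constant, and
\begin{align}
k_Re_R+Y(\tilde J)=0\quad\text{on }(0,1)\cup(1,2).\label{eqn:bal}
\end{align}
Suppose that $z(j)\neq0$, either for $j=0$, or for $j=1$ and some $\xi_0$. Let $t\downarrow j$ in \refeqn{bal}. The only term that depends on $\xi_j$ is $\pi z(j)\tilde JQ(j)^T\xi_j$, so $\tilde J=0$. Then $e_R\equiv0$, and $Q$ is constant because the critical points are isolated. By \refeqn{Q}, $z\xi\equiv0$, which is false for $\xi_j\neq0$.

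Hence $z(0)=0$, and $z(1)=0$ for all $\xi_0$. On $[0,1]$ we have $z=O(\|\xi_0\|)$ and $Q=Q(0)+O(\|\xi_0\|^2)$. Thus
\begin{align*}
0=z(1)=-\frac{2\gamma k_R}{\pi}\,\xi_0\cdot Q(0)e_R(0)+O(\|\xi_0\|^3),
\end{align*}
which gives $e_R(0)=0$.

For the original solution, we conclude that $z(n)\to0$ and $e_R(n)\to0$. Since $|\dot z|+\|\dot e_R\|\leq C(|z|+\|e_R\|+\|e_A\|)$, Gronwall's inequality extends this to all times. Finally, $e_\Omega=e_A+zQ^T\xi\to0$.
\end{proof}

\begin{remark}
At integer times $e_\Omega=e_A$, so the limiting joint law of $(Q,e_\Omega)$ is that of the benchmark. At other times, the mean of $\|e_\Omega\|^2$ under $\mu_\theta$ exceeds the benchmark by at most $\gamma\theta$, and $\gamma$ is arbitrary. The estimate does not converge. It is asymptotically Gaussian about $J$, and its fluctuations appear in the control moment. The controller is an ordinary differential equation driven by $(R,\Omega)$, and it uses neither accelerations nor the quadratic variation of $\Omega$.
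\end{remark}

\begin{remark}
Statement (i) concerns distributions, so it is consistent with the topological obstruction to global stabilization~\cite{BhaBer00}. It gives no rate, and no uniformity as $\theta\to0$ is claimed. As in~\cite[Prop.~4]{Lee11}, statement (iv) does not exclude the three undesired critical points of $\Psi$.
\end{remark}

\subsection{Robust Adaptive Attitude Tracking}

We now drop Assumption~\ref{assump:N}. Choose any design value $\theta_0>0$, and reset the scalar state at integer times:
\begin{align}
z(n)=\zeta_n,\qquad\zeta_n\sim\mathcal N(0,\gamma\theta_0).\label{eqn:reset}
\end{align}
Here $\zeta_n$ is $\mathcal F_n$-measurable, and $\zeta_n$, $\xi_n$ and $\mathcal F_{n-}$ are independent. Since $\xi(n)=0$, the reset does not change $e_A$. It preserves $\mu_{\theta_0}$, under which $z$ is independent of the other variables and has the law of $\zeta_n$. The update law \refeqn{Jdot} is unchanged. Let $\U=\V-z^2/2\gamma$.

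\begin{prop}\label{prop:RAC}
Suppose that Assumption~\ref{assump:C} holds, and apply \refeqn{z}--\refeqn{Jdot} with the resets \refeqn{reset}. The following hold with constants independent of the initial state and of the command in $\CM$.
\begin{itemize}
\item[(i)] For any $\delta,b_0\geq0$, there are $\beta,C>0$ such that, whenever $\|\Delta\|\leq\delta$ and $\|B\|\leq b_0$,
\begin{align*}
\E\, e^{\beta\V(t)}\leq C(1+2^{-t}e^{\beta\U(0)}).
\end{align*}
\item[(ii)] If $\Delta=0$ and $BB^T=2\theta_0K$, there are $\beta,\lambda,C>0$ such that
\begin{align*}
\TV{\Law(x(t))-\mu_{\theta_0}}\leq Ce^{\beta\U(0)}e^{-\lambda t}.
\end{align*}
\item[(iii)] For each $\epsilon>0$, if $\delta$ and $\|B-(2\theta_0K)^{1/2}\|$ are sufficiently small, then along integer times,
\begin{align*}
\limsup_{n\to\infty}\TV{\Law(x(n))-\mu_{\theta_0}}\leq\epsilon .
\end{align*}
\end{itemize}
\end{prop}

\begin{proof}
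(i) Let $A_t=\int_0^t\|e_A\|^2ds$ and $N_t=\int_0^te_A\cdot B\,dW$. By \refeqn{dV} and Young's inequality, for $0\leq t<1$,
\begin{align*}
\V(t)\leq\U(0)+\frac{\zeta_0^2}{2\gamma}+C-\frac\kappa2A_t+N_t .
\end{align*}
Choose $\beta$ with $4\beta b_0^2\leq\kappa$ and $4\beta\theta_0\leq1$. Then $\beta^2\langle N\rangle_t\leq\beta\kappa A_t/4$, and the exponential supermartingale inequality gives
\begin{align*}
\E\exp(\beta\zeta_0^2/\gamma+2\beta N_t-2\beta^2\langle N\rangle_t)\leq\sqrt2 .
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align}
\E\, e^{\beta\V(t)}\leq Ce^{\beta\U(0)}\big(\E\, e^{-\beta\kappa A_t/2}\big)^{1/2}.\label{eqn:CS}
\end{align}

For fixed $(\xi_0,\zeta_0,W)$, let $A_*$ be the infimum of $A_1$ over all measurable $\Delta$ bounded by $\delta$. It is upper semicontinuous, and hence measurable. We claim that $A_*\to\infty$ in probability as $\U(0)\to\infty$, uniformly in the command and in $B$.

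Take any sequence of such data with $\U^k(0)\to\infty$, and put $s_k=\|e_A^k(0)\|+\|\tilde J^k(0)\|_F$. Pass to a subsequence along which the commands converge in $C^1$ to some $\Omega_d$, $Q^k(0)\to Q_0$, and
\begin{align*}
(e_A^k(0),\tilde J^k(0))/s_k\to(e_*,P)\neq0 .
\end{align*}
These limits are deterministic. It suffices to show that $A_*^k\to\infty$ almost surely.

Suppose that, for some $(\xi_0,\zeta_0,W)$, there are disturbances for which $A_1^k$ is bounded along a further subsequence. Then $(Q^k,z^k)$ is bounded and equicontinuous, so we may assume that $a^k,w^k$ converge uniformly to continuous functions $a,w$ on $[0,1)$. By \refeqn{Jt}, $\tilde J^k(t)-\tilde J^k(0)$ is bounded. All terms on the right of \refeqn{eA}, except $Y(\tilde J^k)$, have bounded integrals. Therefore
\begin{align*}
\frac{Je_A^k(t)}{s_k}\to Je_*-\int_0^t(Pa+w\times Pw)\,ds
\end{align*}
uniformly. The left side tends to zero in $L^2$. So $e_*=0$, $P\neq0$, and $Pa+w\times Pw\equiv0$. At $t=0$, with $w_0=Q_0^T\Omega_d(0)$, this reads
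\begin{align*}
PQ_0^T(\dot\Omega_d(0)+\pi\zeta_0\xi_0)+w_0\times Pw_0=0 .
\end{align*}
It confines $\zeta_0\xi_0$ to a fixed proper affine subspace, which has probability zero. This proves the claim.

Let $\W=e^{\beta\U}$. Let $t\uparrow1$ in \refeqn{CS}, and use the claim when $\U(0)$ is large. The same argument applies conditionally on each unit interval, and it gives
\begin{align}
\E[\W(x(n+1))\,|\,\mathcal F_{n-}]\leq\tfrac12\W(x(n))+\tfrac12C_0\label{eqn:drift}
\end{align}
for some $C_0>0$. Iterating, and using \refeqn{CS} between integer times, proves (i).

(ii) We use the contraction argument of~\cite{HaiMat11}. The kernel from $x(n-)$ to $x((n+1)-)$ is the reset followed by $\Pk_{\sigma,B}$. It satisfies the hypotheses of Proposition~\ref{prop:mix}, and it does not depend on $z$. Put $s(x,y)=(\W(x)+\W(y))/(4C_0)$. Sublevel sets of $\W$ are compact in the variables other than $z$. So there is $N\geq1$ such that, for all commands, the $N$-step laws from $x$ and $y$ are within $\frac12$ whenever $s(x,y)\leq2$.

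Let $\varrho(x,y)=1_{\{x\neq y\}}(2+s(x,y))$, and couple the $N$-step laws maximally. By \refeqn{drift}, the coupled states $(x',y')$ satisfy
\begin{align*}
\E\varrho(x',y')\leq2\,\Prob\{x'\neq y'\}+\tfrac12s+\tfrac12,\quad s=s(x,y).
\end{align*}
This is at most $\frac32+\frac s2$ if $s\leq2$, and at most $\frac52+\frac s2$ otherwise. In both cases it is at most $\frac78(2+s)$. Equal states stay equal, so $\E\varrho$ contracts by $\frac78$ every $N$ steps. Start $y$ from $\mu_{\theta_0}$, under which $\W$ is integrable because $\beta\theta_0<1$. This proves the bound at multiples of $N$. Invariance of $\mu_{\theta_0}$ extends it to all times.

(iii) By (i), there is a sublevel set of $\W$, common to all $(\delta,B)$ in a bounded set, that contains $x(n-)$ with probability at least $1-\epsilon/4$ for large $n$. By (ii), choose $N$ such that the nominal $N$-step law from this set is within $\epsilon/4$ of $\mu_{\theta_0}$.

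Continuity in total variation is preserved under composition of kernels, by dominated convergence. So Proposition~\ref{prop:reg} and compactness show that a small change of $B$ changes these laws by at most $\epsilon/4$. Finally, $\Delta$ shifts $W$ by $\int B^{-1}\Delta\,dt$. By Girsanov's theorem and Pinsker's inequality, it changes the $N$-step law by at most $\frac12\delta\|B^{-1}\|\sqrt N$. This is below $\epsilon/4$ for small $\delta$. The final reset does not increase the distance.
\end{proof}

\begin{remark}
Statement (i) requires no relation between $\theta_0$ and $\delta$, so arbitrarily weak probing prevents unbounded drift of these moments under arbitrarily large bounded disturbances. By (ii), the probing does not change the limiting attitude distribution when $\theta_0$ is the true noise level. The constants are not explicit. Since the resets persist, no asymptotic tracking property is claimed for this variant without noise.
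\end{remark}

\section{An Example of Bursting}\label{sec:Ex}

A Lyapunov design alone does not give \refeqn{tail}. Consider the adaptive controller of~\cite[Prop.~4]{Lee11}:
\begin{align}
u&=-k_Re_R-k_\Omega e_\Omega+\Omega\times\bar J\Omega+\bar J\alpha_d,\label{eqn:uL}\\
\dot{\bar J}&=\frac{k_J}{2}(-\alpha_de_c^T-e_c\alpha_d^T+\Omega\Omega^T\hat e_c-\hat e_c\Omega\Omega^T),\label{eqn:JL}
\end{align}
where $\alpha_d=\frac{d}{dt}(Q^T\Omega_d)$ and $e_c=e_\Omega+ce_R$. Its Lyapunov function is
\begin{align*}
\V_c=\tfrac12e_\Omega\cdot Je_\Omega+k_R\Psi+cJe_\Omega\cdot e_R+\frac{\|\tilde J\|_F^2}{2k_J}.
\end{align*}
Let $c>0$ be small enough that the matrices $W_{11},W_2$ in that proof are positive definite. Then $\V_c$ lies between positive multiples of $\Psi+\|e_\Omega\|^2+\|\tilde J\|_F^2$, it is nonincreasing without disturbances, and $k_\Omega>c\|J\|\tr{G}/\sqrt2$.

\begin{prop}\label{prop:burst}
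Let $J=\mathrm{diag}[J_1,J_2,J_3]$, $\Delta=0$ and $B=\sqrt{2\theta k_\Omega}\,I$, and apply \refeqn{uL}--\refeqn{JL}. There are $M,r,p,\theta_1>0$ with the following property. For every $\theta\in(0,\theta_1)$ and every initial state, some command in $\CM$ yields
\begin{align*}
\limsup_{t\to\infty}\Prob\Big\{\sup_{[t,t+1]}(\Psi+\|e_\Omega\|^2)\geq r\Big\}\geq p .
\end{align*}
\end{prop}

\begin{proof}
\textit{Step 1: drift during a steady spin.} Let $\Omega_d=\mathbf e_3=[0;0;1]$. Near the zero error state, write $Q=\exp\hat\chi$, $\omega=e_\Omega$, $\nu=(\tilde J_{23},-\tilde J_{13})$, and $y=(\chi,\omega,\nu)$. Let $h_i=\frac12(\tr G-G_{ii})$. The drift of $y$ is $Ay+O((\|y\|+\|\tilde J\|)\|y\|)$, where $\dot y=Ay$ stands for
\begin{gather*}
\dot\chi_i=\omega_i,\quad J_i\dot\omega_i=-k_Rh_i\chi_i-k_\Omega\omega_i+\nu_i\quad(i=1,2,3),\\
\dot\nu_i=-\tfrac12k_J(\omega_i+ch_i\chi_i)\quad(i=1,2),
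\end{gather*}
with $\nu_3=0$. The third axis is a damped oscillator. The other two have characteristic polynomials
\begin{align*}
J_is^3+k_\Omega s^2+(k_Rh_i+\tfrac12k_J)s+\tfrac12k_Jch_i,
\end{align*}
which are Hurwitz since $k_\Omega>cJ_ih_i$.

Substituting $\Omega=\mathbf e_3+\mathbf e_3\times\chi+\omega+O(\|y\|^2)$ and $\alpha_d=Q^T\mathbf e_3\times\omega$ into \refeqn{JL} gives $\dot{\tilde J}_{33}=q_0(y)+O(\|y\|^3)$, where
\begin{align*}
\frac{q_0}{k_J}=\sum_{i=1}^2(\omega_i+ch_i\chi_i)\chi_i+c(h_1\chi_1\omega_2-h_2\chi_2\omega_1).
\end{align*}
In the stationary law of the linear system with noise, the three axes are independent and centered, and $\E\chi_i\omega_i=0$. So the mean of $q_0$ is $k_Jc\sum_{i=1}^2h_i\E\chi_i^2=m\theta$, with $m>0$ independent of $\theta$. Define
\begin{align*}
H=\tilde J_{33}+\int_0^\infty\big(q_0(e^{As}y)-\epsilon\|e^{As}y\|^2\big)\,ds .
\end{align*}
The generator $\mathcal L$ of the closed loop satisfies
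\begin{align*}
\mathcal LH=(m-\epsilon C_1)\theta+\epsilon\|y\|^2+O((\|y\|+\|\tilde J\|)\|y\|^2),
\end{align*}
where $C_1\theta$ is the stationary mean of $\|y\|^2$ for the linear system, and the remainder does not depend on $\theta$. Choose $\epsilon$ small, and then $v>0$ small, so that $\mathcal LH\geq m\theta/2$ on $\{\V_c\leq2v\}$. Add a constant to $H$ so that $H\geq0$ there.

Let $\eta$ be smooth and nonincreasing, equal to one on $[0,v]$ and to zero on $[2v,\infty)$. We have $\mathcal L\V_c\leq C\theta$ and $H\eta'\leq0$. The second-order terms containing $\eta'$ or $\eta''$ are $O(\theta)$, and they vanish where $\V_c\leq v$. Hence
\begin{align*}
\mathcal L\big(H\eta(\V_c)\big)\geq\theta\big(\tfrac m2-C_2\,1_{\{\V_c>v\}}\big),
\end{align*}
with $C_2$ independent of $\theta$. The function $H\eta(\V_c)$ is bounded. So Dynkin's formula gives, from any initial law,
\begin{align}
\liminf_{t\to\infty}\frac1t\int_0^t\Prob\{\V_c>v\}\,ds\geq\frac{m}{2C_2}\triangleq4p.\label{eqn:occ}
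\end{align}

\textit{Step 2: a test maneuver.} Fix a smooth $\Omega_d$ on $[0,1]$ that equals $\mathbf e_3$ near both ends, and that passes through zero three times with linearly independent derivatives. There is $r>0$ such that, during this maneuver,
\begin{align*}
\V_c(0)>v,\ \sup\|BW\|\leq r\ \Longrightarrow\ \sup(\Psi+\|e_\Omega\|^2)\geq r .
\end{align*}
Otherwise, there is a sequence of solutions with $\V_c(0)>v$ along which $BW$, $\Psi$ and $e_\Omega$ tend to zero uniformly. Then $\|\tilde J(0)\|$ is bounded away from zero, and $\tilde J(t)-\tilde J(0)\to0$. Divide the integrated equation for $e_\Omega$ by $\|\tilde J(0)\|$. A subsequential limit gives a symmetric $P\neq0$ with $P\dot\Omega_d+\Omega_d\times P\Omega_d\equiv0$. Evaluating at the three zeros gives $P=0$, a contradiction.

\textit{Step 3: the command.} Choose $\theta_1$ so that $\sup_{[0,1]}\|BW\|\leq r$ with probability at least $\frac12$ for $\theta<\theta_1$. By \refeqn{occ}, we can hold the steady spin until a deterministic time at which $\Prob\{\V_c>v\}\geq2p$. Insert the test maneuver there. By independence of the Brownian increments, the error reaches $r$ with probability at least $p$. Return to the steady spin and repeat. The resulting command belongs to $\CM$, with $M$ determined by the test maneuver.
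\end{proof}

For the same noise, the controller of Proposition~\ref{prop:AT} with $K=k_\Omega I$ makes this limit superior exponentially small in $1/\theta$ for every command in $\CM$, since $\Psi+\|e_\Omega\|^2\leq C\V$.

\section{Conclusion}

An adaptive law that preserves both a Lyapunov function and phase volume gives the rigid body an error distribution that no command can disturb. When the noise covariance is proportional to the damping gain, the errors converge to this distribution for every command in $\CM$, and the limiting pointing accuracy is that obtained with known inertia. Resetting one scalar state adds robustness to bounded disturbances and, at a known noise level, exponential convergence. We have not determined whether exact recovery is possible for a covariance of unknown shape, or with noisy measurements.

\begin{thebibliography}{99}

\bibitem{Kod88} D.~Koditschek, ``Application of a new Lyapunov function to global adaptive attitude tracking,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1988.

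\bibitem{San09} A.~Sanyal, A.~Fosbury, N.~Chaturvedi, and D.~Bernstein, ``Inertia-free spacecraft attitude tracking with disturbance rejection and almost global stabilization,'' \emph{J. Guidance, Control, and Dynamics}, vol.~32, 2009.

\bibitem{Lee11} T.~Lee, ``Robust adaptive geometric tracking controls on SO(3) with an application to the attitude dynamics of a quadrotor UAV,'' arXiv:1108.6031, 2011.

\bibitem{And85} B.~Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol.~21, 1985.

\bibitem{Tsa97} K.~Tsakalis, ``Bursting scenaria in adaptive algorithms: performance limitations and some remedies,'' \emph{Kybernetika}, vol.~33, pp.~17--40, 1997.

\bibitem{IoaSun96} P.~Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{NarAnn86} K.~Narendra and A.~Annaswamy, ``Robust adaptive control in the presence of bounded disturbances,'' \emph{IEEE Trans. Automatic Control}, vol.~31, 1986.

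\bibitem{KarKrs24} I.~Karafyllis and M.~Krstic, ``Global stability notions to enhance the rigor and robustness of adaptive control,'' arXiv:2410.16691, 2024.

\bibitem{GuoChe91} L.~Guo and H.-F.~Chen, ``The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers,'' \emph{IEEE Trans. Automatic Control}, vol.~36, 1991.

\bibitem{LiWei26} B.~Li and G.~Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.

\bibitem{JonLei11} A.~Jones and B.~Leimkuhler, ``Adaptive stochastic methods for sampling driven molecular systems,'' \emph{J. Chemical Physics}, vol.~135, 2011.

\bibitem{LeiSacSto19} B.~Leimkuhler, M.~Sachs, and G.~Stoltz, ``Hypocoercivity properties of adaptive Langevin dynamics,'' arXiv:1908.09363, 2019.

\bibitem{Pat26} O.~S.~Patil, ``Adaptive control as an information gradient flow: excitation, constraints, energy, and stochastic learning,'' arXiv:2610.04822, 2026.

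\bibitem{SadHor90} N.~Sadegh and R.~Horowitz, ``Stability and robustness analysis of a class of adaptive controllers for robotic manipulators,'' \emph{Int. J. Robotics Research}, vol.~9, 1990.

\bibitem{BerOrtNij93} H.~Berghuis, R.~Ortega, and H.~Nijmeijer, ``A robust adaptive robot controller,'' \emph{IEEE Trans. Robotics and Automation}, vol.~9, 1993.

\bibitem{MaySanTee11} C.~Mayhew, R.~Sanfelice, and A.~Teel, ``Quaternion-based hybrid control for robust global attitude tracking,'' \emph{IEEE Trans. Automatic Control}, vol.~56, 2011.

\bibitem{Dua87} S.~Duane, A.~Kennedy, B.~Pendleton, and D.~Roweth, ``Hybrid Monte Carlo,'' \emph{Physics Letters B}, vol.~195, 1987.

\bibitem{Nor86} J.~Norris, ``Simplified Malliavin calculus,'' in \emph{S\'eminaire de Probabilit\'es XX}. Springer, 1986.

\bibitem{Dav98} Yu.~Davydov, M.~Lifshits, and N.~Smorodina, \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.

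\bibitem{Lee17} T.~Lee, ``Bayesian attitude estimation with the matrix Fisher distribution on SO(3),'' arXiv:1710.03746, 2017.

\bibitem{BhaBer00} S.~Bhat and D.~Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, pp.~63--70, 2000.

\bibitem{HaiMat11} M.~Hairer and J.~Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\end{thebibliography}

\end{document}
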